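# How Much Does Noise with Memory Hurt Sparse Zeroth-Order Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order hard-thresholding finds sparse minimizers from function values, and its analysis under noise assumes that each value is off by at most $\Delta$. This error may be a fixed function of the query point, or it may be chosen by an adversary who remembers earlier queries. We prove that the two models have different query complexities. Consider smooth, restricted strongly convex objectives on $\mathbb R^d$ with a fixed condition number $\kappa\ge2$ and a $k^*$-sparse global minimizer, where $k^*$ exceeds an absolute constant. Let $\varepsilon$ be a small target accuracy, and suppose $\varepsilon/\sqrt d\ll\Delta\ll\varepsilon/k^*$ with polylogarithmic margins. Up to logarithmic factors, the optimal number of queries is $k^*d\Delta^2/\varepsilon^2$ for fixed noise and $(k^*)^2d\Delta^2/\varepsilon^2$ for noise with memory. At the lower end of this range, memory squares the complexity. The lower bounds cover all randomized algorithms, including variance-reduced ones. The fixed-noise rate is attained by a hard-thresholding method that mixes previously found gradient coordinates into its random directions. A gradient estimator that chooses its queries in advance pays the extra sparsity factor even under fixed noise.

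## 1 Introduction

Sparsity makes it possible to optimize a function with far fewer evaluations than it has variables. We consider the problem

$$\min_{x\in\mathbb R^d}\mathcal F(x)\quad\text{s.t. }\|x\|_0\le k^*.\tag{1}$$

When gradients are available, a standard approach alternates gradient steps with hard-thresholding (Jain et al., 2014; Shen & Li, 2018). For black-box objectives, de Vazelhes et al. (2022) introduced SZOHT, whose query count on smooth functions does not depend on $d$. Yuan et al. (2024) added variance reduction.

Anonymous (n.d.) analyzed these methods when each value is corrupted by $\xi(x)$ with $|\xi(x)|\le\Delta$. Their bound for SZOHT leaves a distance to the minimizer of order at least $\sqrt{k^*d\Delta/L}$, where $L$ is the smoothness constant, however many directions are used. For a fixed condition number, it therefore certifies accuracy $\varepsilon$ only when $\Delta\lesssim\varepsilon/(k^*d)$. They also argue that using historical gradients reduces the tolerable noise. Their formal model is a fixed function $\xi$, while their motivation includes deliberate perturbations and their experiments use fresh random errors. This raises two questions. How much noise can any method tolerate with a given budget? Does the answer depend on who may use history, the algorithm or the noise?

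For dense problems, tolerable noise has been studied by Singer & Vondrák (2015), Risteski & Li (2016) and Pasechnyuk-Vilensky et al. (2026). The last work obtains the scale $\varepsilon/\sqrt{\kappa d}$ for smooth strongly convex functions. For highly smooth functions, Loginov et al. (2026) give a method that tolerates history-dependent errors and a converse that uses a fixed error function. The two levels agree up to a logarithmic factor, so memory gains the adversary little there. For sparse problems, Cai et al. (2022) handle bounded noise under additional assumptions, namely compressible gradients and an entrywise $\ell_1$ bound on the Hessian.

The closest separation we know is due to Chen et al. (2026). They show that $\ell_\infty$ sparse recovery from a design chosen in advance takes about $k$ samples if the signal and noise are independent of the design, and about $k^2$ otherwise. In our setting both kinds of noise see the current query, the algorithm is fully adaptive, and the error is Euclidean. By contrast, oblivious and adaptive corruptions of i.i.d. samples are equivalent up to a polynomial change in sample size (Blanc & Valiant, 2024). A related distinction arises between randomized and stateful defenses against black-box attacks (Qin et al., 2021; Chen et al., 2020).

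In this work, we answer both questions for smooth, restricted strongly convex objectives with a sparse global minimizer. Put

$$\lambda=d\Delta^2/\varepsilon^2 .$$

For a fixed condition number $\kappa\ge2$, $k^*$ above an absolute constant, and $1\ll\lambda\ll d/(k^*)^2$, our contributions are as follows. Logarithmic factors are omitted.

- **Fixed noise.** The query complexity is $k^*\lambda$ (Theorems 1 and 2). The same holds for bounded random noise without memory.
- **Noise with memory.** The query complexity is $(k^*)^2\lambda$ (Theorems 1 and 3). Raising the budget from $k^*$ to $(k^*)^2$ does not raise the tolerable noise (Corollary 1).
- **History helps the algorithm.** Under fixed noise, gradient estimators that ignore earlier replies lose a factor of the sparsity (Proposition 2 and Theorem 4).

## 2 Preliminaries

### 2.1 Zeroth-order estimator

We describe estimation at the origin for a normalized function $f$. Its gradient is $1$-Lipschitz, $g=\nabla f(0)$ satisfies $\|g\|\le1$, and its observed values $\tilde f$ have error at most $\delta>0$.

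For a nonempty $W\subseteq[d]$, draw independent standard Gaussian vectors $z_1,\dots,z_q$ supported on $W$ and set

$$\hat\nabla_W=\frac1q\sum_{i=1}^q\frac{\tilde f(\mu z_i)-\tilde f(-\mu z_i)}{2\mu}\,z_i,\qquad\mu=\delta^{1/2}|W|^{-1/4}.\tag{2}$$

This is a variant of the random-support estimator of de Vazelhes et al. (2022). We also use the central difference $\tilde g_j$ along coordinate $j$ with step $\mu_0=\sqrt{2\delta}$. It satisfies

$$|\tilde g_j-g_j|\le\mu_0/2+\delta/\mu_0=\sqrt{2\delta}.\tag{3}$$

Each $\tilde g_j$ is computed when first needed and then stored. We measure errors by $\|v\|_{(s)}$, the Euclidean norm of the $s$ entries of $v$ largest in magnitude.

### 2.2 Hard-thresholding operator

The operator $\mathcal H_k$ keeps $k$ entries of largest magnitude and zeroes the rest. Let $x^*$ be $k^*$-sparse and $\varrho=k^*/k\le1$. Shen & Li (2018, Theorem 1) show that $\|\mathcal H_k(y)-x^*\|^2\le\big(1+\frac{\varrho+\sqrt{(4+\varrho)\varrho}}2\big)\|y-x^*\|^2$ for all $y$. Hence

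$$\|\mathcal H_k(y)-x^*\|\le\big(1+\sqrt{k^*/k}\big)\|y-x^*\|.\tag{4}$$

### 2.3 Assumptions

**Assumption 1 (Noise bound).** The reply to a query $x$ lies in $[\mathcal F(x)-\Delta,\mathcal F(x)+\Delta]$, where $\Delta>0$. The oracle is

- *fixed* if the reply is a function of $x$;
- *stateless* if the law of the reply, given the past, depends only on $x$;
- *stateful* if the reply may depend on $x$, on all earlier queries and replies, and on private randomness.

Each class contains the previous one, and every oracle may depend on $\mathcal F$.

**Assumption 2 (Smoothness and restricted strong convexity).** The gradient $\nabla\mathcal F$ is $L$-Lipschitz, and whenever $\|x-y\|_0\le s$,

$$\mathcal F(y)\ge\mathcal F(x)+\langle\nabla\mathcal F(x),y-x\rangle+\tfrac m2\|y-x\|^2 .$$

Here $\kappa=L/m$, $k=\lceil16\kappa^2k^*\rceil$ and $s=2k+k^*$.

**Assumption 3 (Sparse minimizer).** $\mathcal F$ has a global minimizer $x^*$ with $\|x^*\|_0\le k^*$ and $\|x^*\|\le R$.

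Algorithms know these parameters. An algorithm *solves* the problem if, for every such $\mathcal F$ and every oracle in the stated class, it returns $\hat x$ with $\mathcal F(\hat x)-\mathcal F(x^*)\le\varepsilon$ with probability at least $3/4$. Our algorithms return $k^*$-sparse points. Our lower bounds allow arbitrary queries and outputs.

We assume $d\ge8$ and $\varepsilon\le LR^2$, and write $\Lambda=\kappa\log(dLR^2/\varepsilon)$. The letters $c,C$ denote positive absolute constants.

**Remark 1.** Suppose $\mathcal F=\frac1n\sum_if_i$ and a query evaluates one component. Our upper bounds then hold with an extra factor $n$. Our lower bounds hold unchanged, by taking all components equal.

## 3 Padded zeroth-order hard-thresholding

This section presents the algorithm, bounds the error of its gradient estimate, and derives its query complexity.

### 3.1 Algorithm

Fix $\eta\in(0,1/8]$. The routine $\mathrm{Scan}_r(W)$ computes (2) with $q=\lceil12r\log d/\eta\rceil$ and returns the $r$ indices in $W$ with the largest estimates in magnitude. Ties are broken by index. If $|W|\le r$, it returns $W$.

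Algorithm 1 uses scans to find most of the set

$$\Gamma_K=\{j:K^{-1/2}\le|\tilde g_j|<2K^{-1/2}\}.$$

Testing whether a given index lies in $\Gamma_K$ costs two queries. Each scanned block is *padded* with a set $V$ of members found earlier.

**Algorithm 1** Search($K$)

```
Initialization: V = ∅, λ' = max{1, dδ²}.
for r = 1, 2, 4, ... do
    p = min{1, r/(ηK)};  M = ⌈p λ' (K/(ηr))²⌉;
    Independently for each j in [d], with probability p put j into
        a uniformly random one of M new blocks B_1, ..., B_M;
    P = union over b of  Scan_r(V ∪ B_b) ∩ B_b ∩ Γ_K;
    if p = 1 then return P;
    V = uniformly random subset of P of size min{|P|, 2r − 1};
end for
```

The *unpadded* search runs a single stage with $r=1$, $p=1$ and $V=\emptyset$, and returns $\bigcup_b\mathrm{Scan}_1(B_b)$.

To estimate $g$ with tolerance $\tau\in(0,1]$, let $\bar K$ be the least power of $4$ that is at least $6s/\tau$. Set $\eta=c\tau^2/(\log d\,\log^4(2\bar K))$. Run Search($K$) for $K=1,4,\dots,\bar K$. Put $\hat g_j=\tilde g_j$ for all returned indices and $\hat g_j=0$ otherwise.

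**Algorithm 2** Padded Zeroth-Order Hard-Thresholding (PZOHT)

```
Initialization: x = 0, D = R, δ = 2Δ/ε,
                T = ⌈κ log(2LR²/ε)⌉, τ = 1/(64κ²T).
while 2LD² > ε do
    Compute ĝ for f(z) = F(x + Dz)/(LD²);
    x = H_k(x − D ĝ);  D = (1 − 1/(2κ)) D;
end while
Output: H_{k*}(x).
```

### 3.2 Error bounds of the gradient estimator

**Proposition 1.** *Let $r\ge1$ and $q\ge6r\log d$. There is an event $\mathcal E$, depending only on the directions, with $\mathbb P(\mathcal E^c)\le e^{-q/3}$, such that for any errors bounded by $\delta$,*

$$\mathbb E\big[\|\hat\nabla_W-g_W\|_{(r)}^2\mathbf 1_{\mathcal E}\big]\le C\Big(\frac{r\log d}q\|g_W\|^2+\delta\sqrt{|W|}\Big).$$

**Proposition 2.** *Let $s\ge1$ and $\delta\le\eta/\bar K$. Then $\mathbb E\|\hat g-g\|_{(s)}^2\le\tau$ in each of the following cases.*

*(a) The oracle is stateless and the search is padded. This uses at most $C\eta^{-5}\bar K(1+d\delta^2)$ queries.*

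*(b) The oracle is stateful and the search is unpadded. This uses at most $C\eta^{-4}\bar K^2(1+d\delta^2)$ queries.*

**Remark 2.** The noise can cause a total squared error of about $\delta\sqrt{|W|}$. If $W$ contains one coordinate of size $K^{-1/2}$, all of this error can fall on that coordinate. We then need $|W|\lesssim(K\delta)^{-2}$, which gives $K^2d\delta^2$ blocks.

If $W$ contains $r$ such coordinates and the oracle cannot tell which is new, the new one receives on average a $1/r$ share. Blocks can then be $r^2$ times larger at $r$ times the cost. Stage $r$ examines a fraction of about $r/K$ of the coordinates, so every stage costs about $Kd\delta^2$. The main difficulty is that the noise also influences which coordinates enter the padding. Lemma 2 controls this effect.

### 3.3 Convergence analysis

**Theorem 1.** *Under Assumptions 1–3, the following hold for an absolute constant $C$.*

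*(a) If $\Delta\le\varepsilon/(\Lambda^Ck^*)$, PZOHT solves the problem for stateless oracles with at most $\Lambda^Ck^*(1+\lambda)$ queries.*

*(b) Under the same condition, its unpadded version solves the problem for stateful oracles with at most $\Lambda^C(k^*)^2(1+\lambda)$ queries.*

*(c) If $\lambda\le\Lambda^{-C}$, Algorithm 2 with $\hat g=\hat\nabla_{[d]}$ solves the problem for stateful oracles with at most $\Lambda^Ck^*$ queries.*

## 4 Lower bounds

Theorems 2 and 3 assume

$$\kappa\ge2,\qquad400\le k^*\le d/400,\qquad\varepsilon\le cLR^2,\qquad\Delta\le\varepsilon/k^*.\tag{5}$$

Their hard functions are infinitely differentiable and satisfy $\frac L2I\preceq\nabla^2\mathcal F\preceq LI$. They therefore satisfy restricted strong convexity and smoothness at every sparsity level.

### 4.1 Fixed noise

**Theorem 2.** *Under (5), every algorithm that solves the problem for fixed oracles needs at least $c\,k^*\lambda/\log^2d$ queries.*

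### 4.2 Stateful noise

**Theorem 3.** *Assume (5) and $\lambda\ge C\log^3d$. Every algorithm that solves the problem for stateful oracles needs at least $c\,(k^*)^2\lambda/\log^4d$ queries. This holds even if the oracle must repeat its reply whenever a query is repeated.*

**Corollary 1 (The tolerable noise for a budget $Q$).** *Let $\kappa\ge2$, $k^*\ge400$, $\varepsilon\le cLR^2$ and $d\ge\Lambda^C(k^*)^2$. Up to factors $\Lambda^{O(1)}$, the largest $\Delta$ at which $Q$ queries suffice is as follows.*

| Oracle | Tolerable noise | Range of budgets |
|---|---|---|
| fixed or stateless | $\dfrac{\varepsilon}{\sqrt d}\sqrt{Q/k^*}$ | $\Lambda^Ck^*\le Q\le d/(\Lambda^Ck^*)$ |
| stateful | $\dfrac{\varepsilon}{\sqrt d}\max\{1,\sqrt Q/k^*\}$ | $\Lambda^Ck^*\le Q\le d/\Lambda^C$ |

**Remark 3.** Every run against the oracle of Theorem 3 is consistent with some function $\xi$ bounded by $\Delta$. The factor $k^*$ comes only from whether $\xi$ is chosen before or during the run.

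**Remark 4.** The hard function adds to each coordinate a random nonlinear term that is flat at the origin. This term masks the sparse signal at large displacements. At small displacements, the oracle replaces the signal by its posterior median, which reveals nothing new. Padding does not help, because the median already accounts for the coordinates that have been found.

### 4.3 History is necessary for optimal gradient estimation

**Theorem 4.** *Let $400\le s\le d/400$ and $C\log^{3/2}d/\sqrt d\le\delta\le1/s$. Suppose a randomized estimator chooses all its queries before seeing any reply. Suppose also that it achieves $\|\hat g-g\|_{(s)}\le c$ with probability at least $3/4$, for every normalized $f$ and every fixed oracle with error at most $\delta$. Then it makes at least $c\,s^2d\delta^2/\log^4d$ queries.*

**Remark 5.** This covers the estimator of SZOHT for every number of directions, smoothing radius and support size. When $\delta$ is below $1/s$ by a polylogarithmic factor, Proposition 2(a) achieves the same accuracy with $\tilde O(s\,d\delta^2)$ queries. There is no conflict with the corollaries of Anonymous (n.d.), which give sufficient conditions for two methods that use history as a control variate. Here history is used to choose the directions.

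## 5 Conclusion

For well-conditioned smooth objectives with a sparse global minimizer, and for $\varepsilon/\sqrt d\ll\Delta\ll\varepsilon/k^*$, we determined the query complexity under bounded noise up to logarithmic factors. Memory in the noise costs a factor $k^*$. We have not optimized the powers of $\kappa$ and of the logarithms, or the dependence on the number of components. It remains open whether the upper bounds extend to merely restricted smoothness or to $\nabla\mathcal F(x^*)\ne0$.

## References

Anonymous. Why variance reduction hurts noisy zeroth-order hard-thresholding? ICLR submission, n.d.

E. Arias-Castro, E. Candès, and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.

R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.

G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548, 2024.

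H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

H. Cai, D. McKenzie, W. Yin, and Z. Zhang. Zeroth-order regularized optimization (ZORO): Approximately sparse gradients and adaptive sampling. *SIAM J. Optim.*, 2022.

S. Chen, N. Carlini, and D. Wagner. Stateful detection of black-box adversarial attacks. *ACM Workshop on Security and Privacy on Artificial Intelligence*, 2020.

Z. Chen, J. Li, K. Tian, and Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568, 2026.

W. de Vazelhes, H. Zhang, H. Wu, X.-T. Yuan, and B. Gu. Zeroth-order hard-thresholding: Gradient error vs. expansivity. *NeurIPS*, 2022.

V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.

P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.

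N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, and A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371, revised 2026.

Z. Qin, Y. Fan, H. Zha, and B. Wu. Random noise defense against query-based black-box attacks. *NeurIPS*, 2021.

A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

J. Shen and P. Li. A tight bound of hard thresholding. *JMLR*, 2018.

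Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

X. Yuan, W. de Vazelhes, B. Gu, and H. Xiong. New insight of variance reduce in zero-order hard-thresholding: Mitigating gradient error and expansivity contradictions. *ICLR*, 2024.

## A Notations and standard facts

The vector $v_J$ agrees with $v$ on $J$ and is zero elsewhere. A Bernoulli($p$) subset contains each element independently with probability $p$. Symbols introduced in an appendix are local to it. We use the following facts (Brascamp & Lieb, 1976; Vershynin, 2018).

- **(F1)** If $Y$ has density $e^{-V}$ with $\nabla^2V\succeq\alpha I$, then $\operatorname{Var}h(Y)\le\alpha^{-1}\mathbb E\|\nabla h(Y)\|^2$.
- **(F2)** A $q\times r$ standard Gaussian matrix has operator norm above $\sqrt q+\sqrt r+u$ with probability at most $e^{-u^2/2}$.
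- **(F3)** An average of $q$ independent centered variables of sub-exponential norm at most $A$ exceeds $Au$ in magnitude with probability at most $2e^{-cq\min\{u,u^2\}}$.
- **(F4)** If $\mathbb Ee^{uX_i}\le e^{u^2v/2}$ for all $u\ge0$ and $i\le N$, then $\mathbb E\max_iX_i\le\sqrt{2v\log N}$.

## B Proofs for PZOHT

### B.1 Proof of Proposition 1

The $i$-th difference quotient in (2) equals $\langle g_W,z_i\rangle+w_i$, where $|w_i|\le|\rho(z_i)|+\delta/\mu$ and

$$\rho(z)=\frac{f(\mu z)-f(-\mu z)}{2\mu}-\langle g,z\rangle .$$

The function $\rho$ is odd and $\|\nabla\rho(z)\|\le\mu\|z\|$. By (F1), $\mathbb E\rho(z_i)^2\le\mu^2|W|$. Therefore $\mathbb Ew_i^2\le4\delta\sqrt{|W|}$.

Let $Z$ be the $q\times|W|$ matrix with rows $z_i$. Then

$$\hat\nabla_W-g_W=(Z^\top Z/q-I)g_W+Z^\top w/q .$$

Each coordinate of the first term satisfies (F3) with $A=C\|g_W\|$. A union bound and integration show that its largest squared coordinate has mean at most $C\|g_W\|^2\log d/q$. Its squared $(r)$-norm is at most $r$ times that coordinate.

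Let $\mathcal E$ be the event that every submatrix of $\min\{r,|W|\}$ columns of $Z$ has norm at most $3\sqrt q$. By (F2), $\mathbb P(\mathcal E^c)\le d^re^{-q/2}\le e^{-q/3}$. On $\mathcal E$ we have $\|Z^\top w/q\|_{(r)}^2\le9\|w\|^2/q$. Adding the two bounds proves the claim. ∎

### B.2 Proof of Proposition 2

Fix a level $K\le\bar K$, so that $\delta\le\eta/K$. Let $\Gamma$ be a set on which $1/(4K)\le g_j^2\le7/K$. Then $|\Gamma|\le4K$. The set $\Gamma_K$ has this property, because (3) gives $|\tilde g_j-g_j|\le\bar K^{-1/2}/2$.

**Lemma 1.** *Let $1\le r\le K$, and let $B$ be a Bernoulli($\beta$) subset of $[d]$ with $\beta\le(\eta r/K)^2/\lambda'$. For every $A\subseteq\Gamma$ of size $r$ and any errors bounded by $\delta$,*

$$\mathbb E|A\setminus\mathrm{Scan}_r(A\cup B)|\le C_1\eta r ,$$

*where $C_1$ is an absolute constant.*

*Proof.* Put $W=A\cup B$, $O=\mathrm{Scan}_r(W)$ and $v=\hat\nabla_W-g_W$. Since $|O|=|A|$, we can match each $j\in A\setminus O$ with a distinct $i\in O\setminus A\subseteq B$. The scan preferred $i$ to $j$, so $|g_j|\le|v_j|+|v_i|+|g_i|$. Squaring and summing gives

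$$|A\setminus O|\le12K\big(\|v\|_{(2r)}^2+\|g_B\|^2\big).$$

Moreover,

$$\mathbb E\|g_B\|^2\le\beta\le\frac{\eta r}K,\qquad\mathbb E\|g_W\|^2\le\frac{8r}K,\qquad\delta\,\mathbb E\sqrt{|W|}\le\delta\sqrt r+\delta\sqrt{\beta d}\le\frac{2\eta r}K.$$

Apply Proposition 1 with $2r$, conditionally on $B$, and use $2r\log d/q\le\eta/6$. The exceptional event contributes at most $re^{-q/3}\le\eta r$. ∎

The next proof combines symmetry with the union bound behind sample compression (Littlestone & Warmuth, 1986).

**Lemma 2.** *For a stateless oracle, $\mathbb E|\Gamma_K\setminus\mathrm{Search}(K)|\le CK\sqrt{\eta\log d}\,\log(2K)$.*

*Proof.* For the analysis, draw all $\tilde g_j$ in advance and condition on them. Since the oracle is stateless, this fixes $\Gamma=\Gamma_K$ without changing the law of any scan.

Index the stages by $r$. Every stage has $r\le\max\{1,2\eta K\}\le K$. Write $p_r,M_r,V_r,P_r$ for its parameters, the padding it uses and its result. Let $P_r^*$ consist of the members of $\Gamma$ placed in some block. This is a Bernoulli($p_r$) subset of $\Gamma$ containing $P_r$.

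For $V\subseteq\Gamma$ and $j\in\Gamma$, define

$$\mathrm{miss}_r(V,j)=\mathbb P\big(j\notin\mathrm{Scan}_r(V\cup\{j\}\cup B)\big),$$

where $B$ is a Bernoulli($p_r/M_r$) subset of $[d]$. This is a deterministic function, because for a stateless oracle the law of $\mathrm{Scan}_r(W)$ depends only on $W$. Lemma 1 says that

$$\sum_{j\in A}\mathrm{miss}_r(A\setminus\{j\},j)\le C_1\eta r\qquad(A\subseteq\Gamma,\ |A|=r).\tag{6}$$

Let $E_r=\mathbb E\sum_{j\in\Gamma}\mathrm{miss}_r(V_r,j)$. Given $V_r$ and $j\in P_r^*$, the block containing $j$ is distributed as $\{j\}\cup B$. Hence

$$\mathbb E|P_r^*\setminus P_r|=p_rE_r.\tag{7}$$

By (6), $E_1\le4C_1\eta K$. Now consider a stage with $p=p_r<1$, so that $r=p\eta K$. We bound $E_{2r}$ in two steps.

*The new padding works on the coordinates already found.* Condition on $P_r$ and suppose $|P_r|\ge2r$. Choose $j$ uniformly from $P_r\setminus V_{2r}$. Given the set $V_{2r}\cup\{j\}$, the element $j$ is uniform in it. So (6) gives

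$$\mathbb E\Big[\sum_{j\in P_r}\mathrm{miss}_{2r}(V_{2r},j)\,\Big|\,P_r\Big]\le2r+C_1\eta|P_r|.\tag{8}$$

The bound is trivial if $|P_r|<2r$.

*The sample represents all of $\Gamma$.* For a fixed $V\subseteq\Gamma$ with $|V|<2r$, put

$$X_V=p\sum_{j\in\Gamma}\mathrm{miss}_{2r}(V,j)-\sum_{j\in P_r^*}\mathrm{miss}_{2r}(V,j).$$

A nonnegative variable $Y$ satisfies $\mathbb Ee^{u(\mathbb EY-Y)}\le e^{u^2\mathbb EY^2/2}$ for $u\ge0$. By independence, $X_V$ satisfies (F4) with $v=4pK$. There are at most $d^{2r}$ sets $V$, so

$$\mathbb E\max_VX_V\le4\sqrt{pKr\log d}=4pK\sqrt{\eta\log d}.\tag{9}$$

Split $P_r^*$ into $P_r$ and $P_r^*\setminus P_r$. Then (7)–(9) and $\mathbb E|P_r|\le4pK$ yield

$$pE_{2r}\le4pK\sqrt{\eta\log d}+2p\eta K+4C_1p\eta K+pE_r .$$

Thus $E_{2r}\le E_r+CK\sqrt{\eta\log d}$. There are at most $1+\log_2K$ stages. The last has $P_r^*=\Gamma$, so (7) finishes the proof. ∎

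We now prove (a). Since $|\tilde g_j|<2$, an index outside every $\Gamma_K$ has $|g_j|\le\frac32\bar K^{-1/2}$. A returned index has error at most $\frac12\bar K^{-1/2}$. By Lemma 2,

$$\mathbb E\|\hat g-g\|_{(s)}^2\le\frac{9s}{4\bar K}+\sum_K\frac7K\,\mathbb E|\Gamma_K\setminus\mathrm{Search}(K)|\le\frac\tau2+C\sqrt{\eta\log d}\,\log^2(2\bar K)\le\tau .$$

Stage $r$ costs at most $CM_rr\log d/\eta$ queries, including membership tests, and $M_rr\le K+\lambda'K/\eta^3$. Sum over stages and levels, using $\log d\,\log(2\bar K)\le1/\eta$.

For (b), define $\Gamma_K$ with $g_j$ in place of $\tilde g_j$. The unpadded search never tests membership, so this changes only the analysis. Lemma 1 with $r=1$ shows that each member is missed with probability at most $C_1\eta$, for any bounded errors. The same display follows. Level $K$ costs at most $C\lambda'K^2\log d/\eta^3$ queries. ∎

### B.3 Proof of Theorem 1

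Suppose $\|x-x^*\|\le D$ at the start of an iteration. Since $\nabla\mathcal F(x^*)=0$, the function $f$ is normalized and $Dg=\nabla\mathcal F(x)/L$. Its noise is at most $\Delta/(LD^2)\le\delta$.

We have $\bar K\le\Lambda^{O(1)}k^*$, $1/\eta\le\Lambda^{O(1)}$ and $d\delta^2=4\lambda$. In cases (a) and (b), the condition on $\Delta$ therefore makes Proposition 2 applicable. Markov's inequality gives

$$\mathbb P\big(\|\hat g-g\|_{(s)}>1/(4\kappa)\big)\le16\kappa^2\tau=1/(4T).\tag{10}$$

In case (c), take $q=\lceil Cs\log d/\tau\rceil$ in Proposition 1. Since $\delta\sqrt d=2\sqrt\lambda$, its bound is at most $\tau/2$, and $\mathbb P(\mathcal E^c)\le\tau$. So (10) holds again.

Let $x^+$ be the next iterate, and let $I$ be the union of the supports of $x$, $x^+$ and $x^*$. Then $|I|\le s$, and $x^+$ is a hard-thresholding of $(x-D\hat g)_I$. On $\mathbb R^I$ the objective is $m$-strongly convex and $L$-smooth. An exact gradient step of size $1/L$ on $\mathbb R^I$ thus contracts the distance to $x^*$ by $1-1/\kappa$. Outside the event in (10), inequality (4) gives

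$$\|x^+-x^*\|\le\Big(1+\frac1{4\kappa}\Big)\Big(1-\frac1\kappa+\frac1{4\kappa}\Big)D\le\Big(1-\frac1{2\kappa}\Big)D .$$

There are at most $T$ iterations, so the invariant holds throughout with probability at least $3/4$. At the end $\|\mathcal H_{k^*}(x)-x^*\|\le2D$, and the objective gap is at most $2LD^2\le\varepsilon$. The total cost is at most $T$ times the cost of one estimate. ∎

## C Proofs of the lower bounds

In this appendix $k$ stands for $k^*$, or for $s$ in Theorem 4. Put

$$\ell=\lceil4\log d\rceil,\qquad\pi=\frac k{2d},\qquad a=k^{-1/2}.$$

Let $S$ be a Bernoulli($\pi$) subset of $[d]$ and let $\theta$ be its indicator vector. By Chebyshev's inequality, $k/4\le|S|\le3k/4$ with probability at least $1-8/k\ge0.98$.

### C.1 A linear measurement game

The following game is a version of adaptive sensing (Arias-Castro et al., 2013). We reveal a coordinate once its own measurement budget is spent, a device resembling individual privacy accounting (Feldman & Zrnic, 2021).

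Fix $b>0$. In round $t\le Q$, a randomized player uses its past information to choose $u_t$ with $\|u_t\|\le1$. Let

$$U_t=\Big\{j:b^2\sum_{\tau\le t}u_{\tau,j}^2>\frac1{8\ell}\Big\}.$$

The player is shown $\theta_{U_t}$ and $y_t=b\langle u_t,\theta\rangle+\gamma_t$. Here $\gamma_t$ is standard normal conditionally on $\theta$ and the past.

Let $\mathcal I_t$ be the player's information after round $t$, including its random seed. Let $\Phi$ have rows $u_1,\dots,u_t$. By Bayes' rule, the posterior is

$$\nu_t(\vartheta)\propto\Big(\frac\pi{1-\pi}\Big)^{\|\vartheta\|_0}\mathbf 1\{\vartheta_{U_t}=\theta_{U_t}\}\exp\Big(-\frac12\|y-b\Phi\vartheta\|^2\Big),\qquad\vartheta\in\{0,1\}^d.\tag{11}$$

Let $G_t$ be the event that $b\sum_{\tau\le t}\gamma_\tau u_{\tau,j}\le1/2$ for all $j\notin U_t$. It is determined by $\theta$ and $\mathcal I_t$. Put $G=\bigcap_tG_t$.

**Lemma 3.** *The following hold for $0\le t\le Q$.*

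*(i) $\mathbb P(G^c)\le de^{-\ell}$.*

*(ii) If $J\cap U_t=\emptyset$ and $|J|\le\ell$, then $\mathbb P(J\subseteq S,\ G_t\mid\mathcal I_t)\le(2\pi)^{|J|}$.*

*(iii) For any $\mathcal I_t$-measurable vector $z\ge0$,*

$$\mathbb P\Big(\sum_{j\in S\setminus U_t}z_j>6\pi\|z\|_1+3\ell\|z\|_\infty,\ G_t\Big)\le e^{-\ell}.$$

*Proof.* (i) For each $j$, the process

$$\exp\Big(4\ell b\sum_{\tau\le t}\gamma_\tau u_{\tau,j}-8\ell^2b^2\sum_{\tau\le t}u_{\tau,j}^2\Big)$$

is a nonnegative martingale of mean one. It exceeds $e^\ell$ if $j$ violates some $G_t$. Apply the maximal inequality and a union bound.

(ii) Let $\vartheta$ satisfy $G_t$ and equal one on $J$, and put $\gamma=y-b\Phi\vartheta$. By (11),

$$\nu_t(\vartheta)=\nu_t(\vartheta-\mathbf 1_J)\Big(\frac\pi{1-\pi}\Big)^{|J|}\exp\Big(b\langle\gamma,\Phi\mathbf 1_J\rangle+\frac{b^2}2\|\Phi\mathbf 1_J\|^2\Big).$$

The exponent is at most $|J|/2+|J|^2/(16\ell)\le9|J|/16$. So $\nu_t(\vartheta)\le(2\pi)^{|J|}\nu_t(\vartheta-\mathbf 1_J)$. Sum over such $\vartheta$.

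(iii) Call the sum $X$. By (ii),

$$\mathbb E[X^\ell\mathbf 1_{G_t}\mid\mathcal I_t]\le\sum_{j_1,\dots,j_\ell}z_{j_1}\cdots z_{j_\ell}(2\pi)^{|\{j_1,\dots,j_\ell\}|}\le(2\pi\|z\|_1+\ell\|z\|_\infty)^\ell .$$

For the last step, sum out the indices from last to first. Each is either new or equal to one of fewer than $\ell$ earlier indices. Markov's inequality gives the claim. ∎

**Lemma 4.** *If $Q\le d/(3200\ell b^2)$, every $\mathcal I_Q$-measurable set $\hat S$ satisfies $\mathbb P(|\hat S\triangle S|\le k/8)\le1/10$.*

*Proof.* We have $|U_Q|\le8\ell b^2Q\le d/400$. The set $U_t$ is $\mathcal I_{t-1}$-measurable. Applying Lemma 3(ii) at time $t-1$ to each $j\in U_t\setminus U_{t-1}$ gives $\mathbb E[|S\cap U_Q|\mathbf 1_G]\le2\pi d/400$. Applying it at time $Q$ to each $j\in\hat S\setminus U_Q$ then gives

$$\mathbb E\big[|S\cap\hat S|\,\mathbf 1_G\,\mathbf 1\{|\hat S|\le k\}\big]\le2\pi(d/400+k)\le k/200 .$$

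If $k/4\le|S|\le3k/4$ and $|\hat S\triangle S|\le k/8$, then $|\hat S|\le k$ and $|S\cap\hat S|\ge k/8$. The probability in question is thus at most $0.02+de^{-\ell}+0.04\le0.1$. ∎

The next lemma will keep the stateful oracle within its noise bound.

**Lemma 5.** *Suppose $u_1,\dots,u_t$ are always orthonormal and $\pi b\sqrt d\le1/48$. Let $v$ be $\mathcal I_t$-measurable with $\|v\|\le1$ and $\|v\|_\infty\le h$. Let $\mathrm{med}$ be the least median of $\langle\vartheta,v\rangle$ under $\nu_t$. Then*

$$\mathbb P\big(|\langle\theta,v\rangle-\mathrm{med}|>7\sqrt{\ell\pi}+5\ell h\big)\le8(d+1)e^{-\ell}.$$

*Proof.* *Step 1: weak interactions on the support.* Put $A=b^2\Phi^\top\Phi$, so that $A\succeq0$ and $A^2=b^2A$. For $i,j\notin U_t$ we have $|A_{ij}|\le\sqrt{A_{ii}A_{jj}}\le1/(8\ell)$. For $j\notin U_t$ we also have $\sum_i|A_{ij}|\le\sqrt{db^2A_{jj}}\le b\sqrt d$.

Apply Lemma 3(iii) to $z_i=|A_{ij}|\mathbf 1\{i\notin U_t\}$ for each $j\notin U_t$, and to $z_i=v_i^2$. Except with probability $(2d+1)e^{-\ell}$,

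$$\max_{j\notin U_t}\sum_{i\in S\setminus U_t}|A_{ij}|\le\frac12,\qquad\sum_{i\in S\setminus U_t}v_i^2\le6\pi+3\ell h^2 .$$

Let $\theta'$ be a conditionally independent draw from $\nu_t$. It obeys the same bounds with the same probability. The set $D=\{j:\theta_j\ne\theta'_j\}$ is disjoint from $U_t$. Bounding the operator norm by the largest absolute row sum, we get, except with probability $(4d+2)e^{-\ell}$,

$$0\preceq A_{DD}\preceq I,\qquad\|v_D\|^2\le12\pi+6\ell h^2.\tag{12}$$

*Step 2: the law of the difference.* Condition on $\mathcal I_t$ and $\theta+\theta'$. These determine $D$ and whether (12) holds. Assume that it does. The product of the two prior weights depends only on $\theta+\theta'$. By (11) and the parallelogram law, the sign vector $\omega=(\theta-\theta')_D\in\{\pm1\}^D$ has law proportional to $\exp(-\omega^\top A_{DD}\omega/4)$. Since $\|\omega\|^2$ is constant, this is proportional to $\exp(\omega^\top M\omega/2)$, where

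$$M=(I-A_{DD})/2,\qquad0\preceq M\preceq I/2 .$$

*Step 3: concentration of the signs.* We use the decomposition of Bauerschmidt & Bodineau (2019). Tilt the law of $\omega$ by $e^{\langle w,\omega\rangle}$ for an arbitrary $w$. Let $Y$ be $M^{1/2}\omega$ plus an independent standard Gaussian vector.

Given $Y$, the signs are independent with means $\tanh(w_j+(M^{1/2}Y)_j)$. The density of $Y$ is proportional to $e^{-\|y\|^2/2}\prod_j\cosh(w_j+(M^{1/2}y)_j)$, so it satisfies (F1) with $\alpha=1/2$. The conditional mean of $\langle v_D,\omega\rangle$ has squared gradient at most $\|v_D\|^2/2$ as a function of $Y$. The conditional variance is at most $\|v_D\|^2$. Hence $\operatorname{Var}\langle v_D,\omega\rangle\le2\|v_D\|^2$ under every tilt.

This bounds the second derivative of the log moment generating function. The untilted law is symmetric, so $\mathbb Ee^{u\langle v_D,\omega\rangle}\le e^{u^2\|v_D\|^2}$ for all $u$. Therefore $|\langle v_D,\omega\rangle|\le2\sqrt\ell\|v_D\|$ except with probability $2e^{-\ell}$. Together with (12),

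$$\mathbb P\big(|\langle\theta-\theta',v\rangle|>7\sqrt{\ell\pi}+5\ell h\big)\le4(d+1)e^{-\ell}.$$

Given $\theta$ and $\mathcal I_t$, each of the events $\langle\theta',v\rangle\le\mathrm{med}$ and $\langle\theta',v\rangle\ge\mathrm{med}$ has probability at least $1/2$. Replacing $\langle\theta',v\rangle$ by the median therefore at most doubles the bound. ∎

### C.2 The hard functions

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to one on $(-\infty,1/4]$ and zero on $[1,\infty)$. Put $\chi(x)=\chi_0(\|x\|^2)$. For $h>0$, let $\psi(t)=h\sin(t/h)$ and $\varphi(t)=t-\psi(t)$, applied to vectors coordinatewise.

Let $\zeta$ be a standard Gaussian vector independent of $\theta$. For $\sigma\ge0$, define

$$F(x)=\tfrac12\|x\|^2-c_0\chi(x)N(x),\qquad N(x)=a\langle\theta,x\rangle+\sigma\langle\zeta,\varphi(x)\rangle.\tag{13}$$

Call the instance *valid* if $|S|\le k$ and $\sigma\|\zeta\|_\infty\le h$. If $\sigma\le h/\sqrt{2\ell}$, this has probability at least $0.98-2de^{-\ell}\ge0.9$.

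**Lemma 6.** *There is an absolute $c_0\in(0,1/4]$ such that every valid instance has the following properties. First, $\frac23I\preceq\nabla^2F\preceq\frac43I$. Second, the minimizer $x^*$ has support $S$ and norm below $1/2$. Third, if $F(\hat x)-F(x^*)\le\varepsilon_0:=c_0^2/384$, then $\hat S=\{j:|\hat x_j|\ge c_0a/4\}$ satisfies $|\hat S\triangle S|\le k/8$.*

*Proof.* We have $\varphi(0)=\varphi'(0)=0$ and $|\varphi''|\le1/h$. Thus $N(0)=0$, $\|\nabla N(0)\|\le1$ and $\|\nabla^2N\|\le1$. On the unit ball, $N$, $\chi$ and their first two derivatives are bounded in norm by absolute constants. So is $\nabla^2(\chi N)$, which gives the Hessian bounds for small $c_0$.

If $j\notin S$ and $x_j=0$, then $\partial_jF(x)=0$. The minimizer over $\mathbb R^S$ is therefore global. Strong convexity gives $\|x^*\|\le\frac32\|\nabla F(0)\|\le\frac32c_0<\frac12$, so $\chi=1$ near $x^*$.

For $j\in S$, stationarity reads $x_j^*=c_0a+c_0\sigma\zeta_j\varphi'(x_j^*)$. The last term has magnitude at most $c_0|x_j^*|$, so $|x_j^*|\ge c_0a/2$. Each index of $\hat S\triangle S$ thus contributes at least $c_0^2/(16k)$ to $\|\hat x-x^*\|^2$, which is at most $3\varepsilon_0$. ∎

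Set $\mathcal F(x)=(\varepsilon/\varepsilon_0)F(x/\rho)$ with $\rho^2=4\varepsilon/(3\varepsilon_0L)$. For a valid instance its Hessian lies between $LI/2$ and $LI$, and under (5) it satisfies Assumptions 2 and 3. Accuracy $\varepsilon$ and noise $\Delta$ for $\mathcal F$ correspond to accuracy $\varepsilon_0$ and noise $\delta=\varepsilon_0\Delta/\varepsilon$ for $F$. Note that $d\delta^2=\varepsilon_0^2\lambda$ and $k\delta\le1$.

Call a run a *recovery* if the instance is valid and $|\hat S\triangle S|\le k/8$. An algorithm that solves the problem gives a recovery with probability at least $0.9\cdot\frac34>\frac12$. We show that with too few queries this probability is below $1/5$.

### C.3 Proof of Theorem 2

We freeze Gaussian noise into a fixed function and then argue as in stochastic lower bounds (Shamir, 2013; Arias-Castro et al., 2013).

Take $\sigma=0$. Partition $\mathbb R^d$ into countably many cubes, so small that $\chi N$ varies by at most $\delta/2$ on each cube for every valid instance. Let $[x]$ be the center of the cube containing $x$. Attach an independent standard normal variable $\gamma_{[x]}$ to each cube. The *ideal* reply is

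$$\tfrac12\|x\|^2-c_0\Big(\chi([x])\,a\langle\theta,[x]\rangle+\frac{\delta}{\sqrt{8\ell}}\gamma_{[x]}\Big).$$

The *real* reply clips $\gamma_{[x]}$ to $[-\sqrt{2\ell},\sqrt{2\ell}]$. For each valid instance and each realization, the real replies form a fixed oracle with error at most $\delta$.

A player in the game with $b^2=8\ell/(k\delta^2)$ can generate the ideal replies. It uses $u_t=\chi([x_t])[x_t]$ for a new cube. For a cube visited before, it uses $u_t=0$ and its earlier observation.

Suppose $Q\le kd\delta^2/(25600\ell^2)$, which is at most $d$. The ideal and real runs differ with probability at most $2Qe^{-\ell}$. By Lemma 4, a recovery has probability at most $1/10+2de^{-\ell}<1/5$. ∎

### C.4 Proof of Theorem 3

The assumption on $\lambda$ lets us suppose $\delta\sqrt d\ge340\ell^{3/2}$. Choose

$$h=\frac{\delta\sqrt k}{10\ell},\qquad\sigma=\frac h{\sqrt{2\ell}},\qquad b=\frac a\sigma,\qquad\text{so that }b^2=\frac{200\ell^3}{k^2\delta^2}.$$

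Then

$$\pi b\sqrt d=\frac{\sqrt{50}\,\ell^{3/2}}{\delta\sqrt d}\le\frac1{48},\qquad a\big(7\sqrt{\ell\pi}+5\ell h\big)=7\sqrt{\frac\ell{2d}}+\frac\delta2\le\delta.\tag{14}$$

Put $v(x)=\chi(x)\psi(x)$, so that $\|v(x)\|\le1$ and $\|v(x)\|_\infty\le h$. Since $x=\varphi(x)+\psi(x)$, we can rewrite (13) as

$$F(x)=\tfrac12\|x\|^2-c_0\sigma\chi(x)\langle b\theta+\zeta,\varphi(x)\rangle-c_0a\langle\theta,v(x)\rangle.\tag{15}$$

Suppose $Q\le d/(3200\ell b^2)=k^2d\delta^2/(640000\ell^4)$, which is at most $d$. On query $x_t$, the oracle proceeds as follows.

1. By Gram–Schmidt, it chooses a unit vector $u_t$ orthogonal to $u_1,\dots,u_{t-1}$ with $\varphi(x_t)\in\operatorname{span}(u_1,\dots,u_t)$. If $\varphi(x_t)$ is already in the earlier span, it chooses $u_t$ by a fixed rule.
2. It computes $y_t=\langle u_t,b\theta+\zeta\rangle$, the set $U_t$ and the distribution (11).
3. It forms the *ideal* reply from (15), replacing $\langle\theta,v(x_t)\rangle$ by its least median under (11). For a repeated query, it reuses the earlier ideal reply.
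4. Its *real* reply is the ideal reply if that is within $\delta$ of $F(x_t)$, and $F(x_t)$ otherwise.

This is a stateful oracle with error at most $\delta$. It repeats its replies, and its rule does not depend on the algorithm.

Consider the run in which all replies are ideal. The middle term of (15) at $x_t$ is a known linear combination of $y_1,\dots,y_t$, so the $t$-th reply is $\mathcal I_t$-measurable. By induction, given $\theta$ and $\mathcal I_{t-1}$, the projection of $\zeta$ orthogonal to $u_1,\dots,u_{t-1}$ is standard Gaussian on that subspace. Hence $\gamma_t=\langle u_t,\zeta\rangle$ is conditionally standard normal. The ideal run is therefore a play of the game with orthonormal measurements. We do not condition on validity here.

By Lemma 5 and (14), all ideal replies are within $\delta$ of the true values, except with probability $8Q(d+1)e^{-\ell}\le16/d^2$. Outside this event the real and ideal runs coincide. By Lemma 4, a recovery has probability at most $1/10+16/d^2<1/5$. ∎

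### C.5 Proof of Theorem 4

Use the instance, parameters and bound on $Q$ from Appendix C.4, with $k=s$ and the given $\delta$. In step 3, use the least median under the *prior* of $\theta$. The real reply now depends only on the query and the instance, so the oracle is fixed.

The queries depend only on the seed, so they are $\mathcal I_0$-measurable. Lemma 5 with $t=0$ applies to each of them. The ideal and real runs thus differ with probability at most $16/d^2$. The ideal replies can again be computed in the game, so a recovery has probability below $1/5$ for any choice of $\hat S$ based on the replies.

For a valid instance, $f=3F/4$ is normalized and $g=-\frac34c_0a\theta$. Scaling the replies by $3/4$ gives a fixed oracle for $f$ with error at most $\delta$. Put $\hat S=\{j:|\hat g_j|\ge\frac38c_0a\}$. If $\|\hat g-g\|_{(k)}\le c_0/10$, then

$$\min\{|\hat S\triangle S|,k\}\cdot\frac{9c_0^2}{64k}\le\frac{c_0^2}{100},$$

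so $|\hat S\triangle S|\le k/8$. An estimator with the stated guarantee would give a recovery with probability above $1/2$, a contradiction. ∎

### C.6 Proof of Corollary 1

Divide the level in the table by a suitable fixed power of $\Lambda$. For stateless oracles, Theorem 1(a) then applies and uses at most $Q$ queries. For stateful oracles, let $C'$ be the exponent in Theorem 1. Use part (b) if $Q\ge2\Lambda^{C'}(k^*)^2$, and part (c) otherwise.

Conversely, multiply the level in the table by a large constant times $\log^2d$. The ranges of $Q$ and $d$ ensure that (5) holds. In the stateful case the condition on $\lambda$ in Theorem 3 also holds. Theorem 2 or Theorem 3 then requires more than $Q$ queries. Increasing $\Delta$ further only enlarges the class of oracles. ∎
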